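\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}
\title{A Characterization of the Approximation Spaces\\ for Two-layer Neural Networks}
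\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The functions that two-layer ReLU networks of width $m$ approximate in $L^2$ at the rate $m^{-\alpha}$ are characterized, in the interior of the domain, for every dimension $d$ and every $0<\alpha<2$. They are exactly the functions whose $N$-th largest ridgelet coefficient is $O(N^{-\alpha-1/2})$. The weights are unrestricted and there is no logarithmic loss. This extends Petrushev's theorem on free-knot splines from one variable to several. The main step is a sharp Bernstein inequality for two-layer networks. In terms of the Radon transform, the Monte Carlo rate corresponds to $d-\frac12$ integrable derivatives, whereas the Barron norm asks for $d+1$. As an application, we identify the targets for which the best kernel associated with the network admits an a priori risk bound of a given order.
\end{abstract}

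\section{Introduction}

A basic task in the theory of neural networks is to find the class of target functions for which a given error estimate holds. Classical approximation theory shows what a complete answer looks like. Let $\Sigma_m$ be a family of functions with $O(m)$ parameters, and let $E_m(f)$ be the $L^2$ distance from $f$ to $\Sigma_m$. One looks for a space $Y$ that satisfies a direct (Jackson) estimate
\[
E_m(f)\le Cm^{-\alpha}\|f\|_Y
\]
and an inverse (Bernstein) estimate with the same exponent,
\[
\|g\|_Y\le Cm^{\alpha}\|g\|_{L^2},\qquad g\in\Sigma_m .
\]
The first makes a smoothness condition sufficient for a rate, and the second makes it necessary. In one variable, two-layer ReLU networks are linear splines with free knots, and Petrushev \cite{petrushev} proved both estimates with $Y$ a Besov space.

In several variables the theory has been one-sided. E, Ma and Wu \cite{emw} proved an a priori estimate of order $1/m+1/\sqrt n$, up to logarithms, for the population risk with $n$ samples when the target lies in the Barron space. They proposed this space as the natural one for two-layer networks, and they interpreted the network as a kernel method whose kernel adapts to the target. But the Barron condition is far from necessary. The indicator of a half-space is not a Barron function, yet it is a limit of networks with two neurons. To our knowledge, no necessary and sufficient condition was known for any rate in any dimension $d\ge2$; see the survey \cite{dhp}.

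The obstacle is cancellation. A network of norm one can have arbitrarily large weights, and on a bounded domain even neurons with very different directions can nearly cancel. So an inverse estimate cannot be proved neuron by neuron.

This paper supplies the missing estimate. The results are the following.
\begin{itemize}
\item We prove a Bernstein inequality with the sharp exponent for two-layer networks with arbitrary weights. With a matching direct estimate, it characterizes every rate $m^{-\alpha}$, $0<\alpha<2$, in the interior of the domain. The range ends where piecewise linear approximation saturates.
\item We determine the scope of the adaptive kernel interpretation. The standard risk bound of kernel ridge regression, optimized over all the kernels of \cite{emw}, has order $n^{-2\alpha/(2\alpha+1)}$ exactly on the same spaces. A regularized two-layer network attains this order up to logarithms.
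\end{itemize}

\section{Related work}

\subsection{Direct theorems}
The Monte Carlo rate $m^{-1/2}$ goes back to Barron \cite{barron93}. The optimal rate on the unit ball of the Barron space is $m^{-1/2-3/(2d)}$ \cite{bach,siegelxu}. Rates are also known for weighted variation spaces \cite{dnps,yangshi} and for Sobolev and Besov classes \cite{liliushi,wang}. Where these rates are sharp, they are sharp for the worst function in the class. They do not decide whether a particular function has a particular rate.

Ridgelet frames, and the spaces defined by the sparsity of ridgelet coefficients, are due to Cand\`es \cite{candesthesis,candes99}. The spaces below are of his type, and our direct estimate is close to his results. The description of the Barron norm through the Radon transform is from \cite{ongie,parhinowak}.

\subsection{Inverse theorems}
The closest earlier idea is that ridgelet thresholding should do as well as the best network. It is due to Cand\`es \cite{candes02}; see also Donoho's analysis of a single ridge function \cite{donoho}. One neuron has a sparse ridgelet expansion. Hence, if the weights grow at most polynomially with the width, expanding term by term gives such a comparison with an arbitrarily small loss in the exponent. We remove both the restriction and the loss, which is what an identification of the spaces requires.

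The inverse theorem of \cite{emwspace} states that limits of networks with bounded path norm are Barron functions. Its hypothesis concerns the weights and not the rate. In \cite{gribonval}, approximation spaces of networks are compared with isotropic Besov spaces, but for $d\ge2$ the two embeddings do not match. Vardi and Shamir \cite{vardishamir} remove large weights at the cost of extra layers. Table~\ref{tab} compares the inverse theorems.

\begin{table}[h]
\centering
\begin{tabular}{c|ccc}
\hline
 & dimension & weights & characterizes a rate\\ \hline\hline
\cite{petrushev} & $d=1$ & arbitrary & yes\\
\cite{emwspace} & any & bounded path norm & no\\
\cite{gribonval} & any & arbitrary & not for $d\ge2$\\
this paper & any & arbitrary & yes, in the interior\\ \hline
\end{tabular}
\caption{Inverse theorems for two-layer ReLU networks.}
\label{tab}
\end{table}

\section{Preliminaries}

Let $d\ge2$, let $X=(-1,1)^d$, and let $\Omega\subset X$ be open. Functions with compact support in $\Omega$ are extended by zero. With $\sigma(t)=\max\{t,0\}$, the networks of width $m$ form the set
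\[
\Sigma_m=\Big\{\sum_{k=1}^m a_k\sigma(w_k\cdot x-b_k):\ a_k,b_k\in\RR,\ w_k\in\RR^d\Big\}.
\]
Put $E_m(f;\Omega)=\inf_{g\in\Sigma_m}\|f-g\|_{L^2(\Omega)}$.

\begin{definition}[Approximation space]
For $\alpha>0$ and $0<q\le\infty$, the space $\cA^\alpha_q(\Omega)$ consists of the functions for which
\[
\|f\|_{\cA^\alpha_q(\Omega)}=\|f\|_{L^2(\Omega)}+\big\|\big(2^{k\alpha}E_{2^k}(f;\Omega)\big)_{k\ge0}\big\|_{\ell^q}<\infty .
\]
\end{definition}
Thus $f\in\cA^\alpha_\infty(\Omega)$ means $E_m(f;\Omega)=O(m^{-\alpha})$. The spaces do not change if ReLU is replaced by Leaky ReLU, or Lebesgue measure by a density bounded above and below.

We write $|\cdot|$ for the Euclidean norm and $\hat f(\zeta)=\int f(x)e^{-\ii\zeta\cdot x}dx$. The Fourier multiplier with symbol $M$ is $M(D)$. Constants, including those implied by $\lesssim$ and $\asymp$, may depend on $d$, the domain, the exponents and the fixed cutoff functions. They never depend on the network or its width.

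\subsection{Barron space}
Let $\pi$ be a probability measure on the parameters $p=(w,b)$ with $\|p\|_1=1$, and write $\sigma_p(x)=\sigma(w\cdot x-b)$. The kernel $k_\pi(x,x')=\int\sigma_p(x)\sigma_p(x')\,d\pi(p)$ generates a Hilbert space $\cH_\pi$. Its elements are the functions $\int a(p)\sigma_p\,d\pi(p)$, with norm the least possible $\|a\|_{L^2(\pi)}$. The Barron space of \cite{emw} is $\bigcup_\pi\cH_\pi$.

\subsection{Ridgelet spaces}
Fix a real even function $\psi$ on $\RR$ such that $\hat\psi$ is smooth, supported in $\{\frac14\le|\omega|\le1\}$, and
\begin{equation}\label{eq:calderon}
(2\pi)^{d-1}\sum_{j\in\ZZ}|2^{-j}\omega|^{1-d}\,\hat\psi(2^{-j}\omega)^2=1,\qquad\omega\neq0 .
\end{equation}
An index $I=(i,j,v,l)$ consists of a coordinate $i\in\{1,\dots,d\}$, a level $j\ge0$, a vector $v\in\ZZ^d$ with $v_i=2^j$ and $\|v\|_\infty\le2^{j+1}$, and an offset $l\in\ZZ+\vartheta$. Here $\vartheta\in[0,1)$ is fixed, and no constant depends on it. Define
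\[
\psi_I(x)=2^{j/2}\psi(v\cdot x-l),\qquad c_I(F)=\int_XF\psi_I\,dx .
\]

\begin{lemma}\label{lem:frame}
Every $F\in L^2(X)$ satisfies $\sum_I|c_I(F)|^2\lesssim\|F\|_{L^2}^2$. Moreover, there are fixed numbers $\phi_I\in[0,1]$ such that
\[
F=\sum_I\phi_I\,c_I(F)\,\psi_I+F_0\quad\text{in }L^2(X),
\]
where $F_0$ is smooth on $(-2,2)^d$ and $\|F_0\|_{C^k}\le C_k\|F\|_{L^2}$ for every $k$.
\end{lemma}
The proof is in Appendix~\ref{app:frame}. By duality, $\|\sum a_I\psi_I\|_{L^2(X)}\lesssim\|a\|_{\ell^2}$.

\begin{definition}[Ridgelet space]
Let $c_N^*(F)$ be the $N$-th largest of the numbers $|c_I(F)|$. The space $\cV^\alpha_q$ consists of the $F\in L^2(X)$ for which
\[
\|F\|_{\cV^\alpha_q}=\|F\|_{L^2}+\big\|\big(2^{k(\alpha+1/2)}c^*_{2^k}(F)\big)_{k\ge0}\big\|_{\ell^q}<\infty .
\]
\end{definition}
If $1/\tau=\alpha+1/2$ and $q=\tau$, the second term is equivalent to $\|c(F)\|_{\ell^\tau}$.

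\section{Main results}

\begin{theorem}[Characterization]\label{thm:main}
Let $0<\alpha<2$, $0<q\le\infty$ and $\chi\in C_c^\infty(\Omega)$. For all $F\in L^2(X)$ and $f\in L^2(\Omega)$,
\begin{equation}\label{eq:main}
\|F\|_{\cA^\alpha_q(X)}\lesssim\|F\|_{\cV^\alpha_q},\qquad
\|\chi f\|_{\cV^\alpha_q}\lesssim\|f\|_{\cA^\alpha_q(\Omega)} .
\end{equation}
Consequently:
\begin{enumerate}
\item[(a)] If $f$ has compact support in $\Omega$, then $f\in\cA^\alpha_q(\Omega)$ if and only if $f\in\cV^\alpha_q$. In particular,
\[
E_m(f;\Omega)=O(m^{-\alpha})\quad\Longleftrightarrow\quad c_N^*(f)=O(N^{-\alpha-1/2}).
\]
\item[(b)] In general, $f\in\cA^\alpha_q(\Omega')$ for every open $\Omega'\Subset\Omega$ if and only if $\chi f\in\cV^\alpha_q$ for every $\chi\in C_c^\infty(\Omega)$.
\end{enumerate}
\end{theorem}

On one side of the equivalence stands a non-convex optimization problem with unbounded parameters. On the other stand the coefficients of $f$ in one fixed system. The proof builds networks that attain the rate directly from these coefficients.

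Part (b) and a partition of unity show that the rate is a local property, although no neuron is localized. If the rate holds near each point of $\Omega$, it holds on every $\Omega'\Subset\Omega$. It is also preserved there by multiplication with smooth functions.

The range of $\alpha$ ends at the right place. A nonzero $f\in C_c^\infty(X)$ lies in every $\cV^\alpha_q$. But $|\partial_1^2f|$ is bounded below on some cube, and a network has at most $m$ knots on each line. So $E_m(f;X)\ge c\,m^{-2}$ for some $c>0$.

The second estimate in \eqref{eq:main} rests on the following inequality, which is the core of the paper.

\begin{theorem}[Bernstein inequality]\label{thm:bernstein}
Let $0<\tau\le2$ and $\chi\in C_c^\infty(\Omega)$. For every $m\ge1$ and every $g\in\Sigma_m$,
\[
\|c(\chi g)\|_{\ell^\tau}\lesssim m^{1/\tau-1/2}\,\|g\|_{L^2(\Omega)} .
\]
\end{theorem}
In words, a network of width $m$ obeys the same estimates as a function with only $m$ nonzero ridgelet coefficients, however large its weights are.

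\subsection{Comparison with the Barron space}
The condition can be stated without a frame. Let $\cR f(w,b)=\int_{w\cdot x=b}f$, $|w|=1$, be the Radon transform.

\begin{theorem}\label{thm:radon}
Let $0<\alpha<2$, $1/\tau=\alpha+1/2$ and $s=d\alpha+(d-1)/2$. A function $f\in L^2$ with compact support in $\Omega$ belongs to $\cA^\alpha_\tau(\Omega)$ if and only if
\[
\int_{|w|=1}\|\cR f(w,\cdot)\|^\tau_{B^s_{\tau,\tau}(\RR)}\,dw<\infty .
\]
\end{theorem}
The proof is in Appendix~\ref{app:radon}. Setting $d=1$ gives Petrushev's condition $f\in B^\alpha_{\tau,\tau}$.

At the Monte Carlo rate, $\alpha=1/2$, we have $\tau=1$ and $s=d-\frac12$. The Euclidean Barron seminorm on $\RR^d$ is the $L^1$ norm of $d+1$ derivatives of $\cR f$ \cite{ongie,parhinowak}. It therefore asks for $3/2$ derivatives more than this rate needs, in every dimension.

\paragraph{Example.} Let $f(x)=(r^2-|x|^2)_+^\gamma$ with $0<r<1$ and $\gamma\ge0$, where $\gamma=0$ means the indicator of the ball. Then $\cR f$ is a multiple of $(r^2-b^2)_+^{\gamma+(d-1)/2}$. This lies in $B^s_{\tau,\tau}$ exactly when $s<\gamma+(d-1)/2+1/\tau$. So for $0<\alpha<2$,
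\[
f\in\cA^\alpha_\tau(X)\quad\Longleftrightarrow\quad\alpha<\frac{2\gamma+1}{2(d-1)} .
\]

\subsection{Adaptive kernels and a priori estimates}
Let $\mu$ be the distribution of the input, and let $T_\pi$ be the integral operator of $k_\pi$ on $L^2(\mu)$. The standard a priori bound for kernel ridge regression is the sum of an approximation term and an effective dimension divided by $n$ \cite{caponnetto}. Optimizing it over the ridge parameter and over all the kernels gives
\[
\cK_n(f)=\inf_{\pi,\ \lambda>0}\Big\{\inf_{h\in\cH_\pi}\big(\|f-h\|_{L^2(\mu)}^2+\lambda\|h\|^2_{\cH_\pi}\big)+\frac1n\tr\big[T_\pi(T_\pi+\lambda)^{-1}\big]\Big\}.
\]
This is the bound enjoyed by an ideal adaptive kernel method, one that is told the best kernel for its target.

\begin{theorem}\label{thm:kernel}
Let $\mu$ have a density on $\Omega$ that is bounded above and below. Let $f\in L^2$ have compact support in $\Omega$, and let $0<\alpha<2$. Then
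\[
\cK_n(f)=O\big(n^{-2\alpha/(2\alpha+1)}\big)\quad\Longleftrightarrow\quad f\in\cV^\alpha_\infty .
\]
\end{theorem}
In particular, the order $n^{-1/2}$ of \cite{emw} holds for $\cK_n(f)$ exactly when $c^*_N(f)=O(1/N)$.

A network attains these orders without being told the kernel. Let $(x_i,y_i)$, $i\le n$, be independent samples with $x\sim\mu$ and $y\in[0,1]$, and let $f^*(x)=\EE[y|x]$. Write $\bar g$ for $g$ truncated to $[0,1]$. Let $\hat f_n=\bar g$, where $1\le m\le n$ and $g\in\Sigma_m$ minimize, to within $1/n$,
\[
\frac1n\sum_{i=1}^n(\bar g(x_i)-y_i)^2+C_*\frac{m\ln^2n}{n}.
\]
Here $C_*$ is a sufficiently large constant depending on $d$.

\begin{corollary}[A priori estimate]\label{cor:apriori}
Let $\mu$ have a bounded density on $X$, and let $f^*\in\cV^\alpha_\infty$ with $0<\alpha<2$. Then for $n\ge3$,
\[
\EE\|\hat f_n-f^*\|^2_{L^2(\mu)}\lesssim\big(1+\|f^*\|_{\cV^\alpha_\infty}\big)^{\frac2{2\alpha+1}}\Big(\frac{\ln^2n}{n}\Big)^{\frac{2\alpha}{2\alpha+1}} .
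\]
\end{corollary}
Both statements follow from Theorem~\ref{thm:main} by known arguments, given in Appendix~\ref{app:kernel}.

\section{Proofs}

Let $s_N(F)=(\sum_{k>N}c_k^*(F)^2)^{1/2}$. We have $c^*_{2N}\le N^{-1/2}s_N$ and $s_{2^k}\le\sum_{i\ge k}2^{i/2}c^*_{2^i}$. Convolution with a geometrically decaying sequence is bounded on $\ell^q$ for all $0<q\le\infty$. Hence
\begin{equation}\label{eq:tails}
\|F\|_{\cV^\alpha_q}\asymp\|F\|_{L^2}+\big\|\big(2^{k\alpha}s_{2^k}(F)\big)_{k\ge0}\big\|_{\ell^q}.
\end{equation}
So we have to compare $E_m$ with $s_N$ in both directions. Throughout, $\varrho$ denotes a smooth radial cutoff that equals $1$ on the unit ball and is supported in the ball of radius $2$.

\subsection{The direct estimate}

\begin{lemma}\label{lem:block}
If $a$ has at most $N$ nonzero entries and $k\ge0$, then
$E_{C2^kN}\big(\sum a_I\psi_I;X\big)\lesssim4^{-k}\|a\|_{\ell^2}$.
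\end{lemma}
\begin{proof}
Since $\psi$ is a Schwartz function, interpolation on graded meshes gives compactly supported linear splines $\psi^{[i]}$ with $O(2^i)$ knots and $\|\psi-\psi^{[i]}\|_{L^2(\RR)}\lesssim4^{-i}$. We make the approximation unbiased by randomizing a telescoping sum, as in \cite{rheeglynn}:
\[
\tilde\psi=\psi^{[k]}+\sum_{i>k}4^{i-k}\xi_i\,(\psi^{[i]}-\psi^{[i-1]}),
\]
where the $\xi_i$ are independent Bernoulli variables with mean $4^{k-i}$. Then $\EE\tilde\psi=\psi$, the expected number of knots is $O(2^k)$, and
$\EE\|\tilde\psi-\psi\|^2_{L^2(\RR)}\lesssim\sum_{i>k}4^{i-k}16^{-i}\lesssim16^{-k}$.

Use an independent copy of $\tilde\psi$ in place of $\psi$ for each index. This gives a network of expected width $O(2^kN)$. The errors are independent and centered, and $\|2^{j/2}h(v\cdot x-l)\|_{L^2(X)}\lesssim\|h\|_{L^2(\RR)}$. So the expected squared error is $O(16^{-k}\|a\|_{\ell^2}^2)$. By Markov's inequality, some realization satisfies both bounds.
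\end{proof}

\begin{proposition}\label{pro:jackson}
For $0<\beta<2$ and $k\ge0$,
\[
E_{C2^k}(F;X)\lesssim2^{-\beta k}\|F\|_{L^2}+\sum_{i=0}^k2^{-\beta(k-i)}s_{2^i}(F).
\]
\end{proposition}
\begin{proof}
Order the terms in Lemma~\ref{lem:frame} by decreasing $|c_I|$. The terms of rank above $2^k$ have a sum of norm $O(s_{2^k})$, and we discard them. For $0\le i\le k$, apply Lemma~\ref{lem:block} to the terms with rank in $(2^{i-1},2^i]$, with $\lceil\beta(k-i)/2\rceil$ in place of $k$. The error is $O(2^{-\beta(k-i)}s_{\lfloor2^{i-1}\rfloor})$. The total width is $O(\sum_i2^i2^{\beta(k-i)/2})=O(2^k)$, because $\beta<2$.

It remains to approximate $F_0$. Multiply it by a cutoff that equals $1$ on $X$, and expand in a Fourier series on $(-\pi,\pi)^d$. The coefficients are $O((1+|v|)^{-N}\|F\|_{L^2})$ for every $N$. Approximate the wave of frequency $v$ with $m_v=\lfloor2^k(1+|v|)^{-d-1}\rfloor$ neurons and error $O((1+|v|)^2(1+m_v)^{-2})$. The total width is $O(2^k)$ and the total error is $O(4^{-k}\|F\|_{L^2})$.
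\end{proof}

\subsection{Local norms of a network}\label{sec:local}
We now turn to Theorem~\ref{thm:bernstein}. The plan is to regard the network as an atomic measure on parameter space and to measure its size on every dyadic cube. On all but $O(m)$ cubes, the nearby atoms form one tight cluster, and these cubes contribute little. On most of the others, the atoms look sparse after a bounded magnification. There, a smooth test function can be made to oscillate without changing its values at the atoms. Oscillating test functions can be evaluated from the values of the network on a bounded domain.

Let $B_R$ be the ball of radius $R\le1$ about the origin, and let $g\in\Sigma_m$. Since $\sigma(t)=(|t|+t)/2$, on $B_R$ we can write
\begin{equation}\label{eq:nu}
g(x)=\int|w\cdot x-b|\,d\nu(p)+\text{an affine function},\qquad p=(w,b).
\end{equation}
Here $\nu$ is a signed measure that is invariant under $p\mapsto-p$. It consists of at most $2m$ atoms, all with $|w|=1$ and $|b|<R$. We call $R-|b|$ the \emph{depth} of an atom.

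A dyadic cube $Q\subset\RR^{d+1}$ has side $\ell_Q$ and center $o_Q$. Let $Q^*$ be the open concentric cube of side $3\ell_Q$. Define
\[
[\nu]_Q=\sup\Big\{\Big|\int\varphi\,d\nu\Big|:\ \varphi\in C_c^2(Q^*),\ |\nabla^k\varphi|\le\ell_Q^{3/2-k}\text{ for }k=0,1,2\Big\}.
\]
We use these numbers through the following observation. Fix a side $\ell$ and a function $W$. Consider the cubes $Q$ of side $\ell$ for which $Q^*$ contains an atom where $W\ne0$. If on each such $Q^*$ we have $|\nabla^kW|\le a_Q\ell^{3/2-k}$ for $k\le2$, a smooth partition of unity gives
\begin{equation}\label{eq:partition}
\Big|\int W\,d\nu\Big|\lesssim\sum_Qa_Q[\nu]_Q ,
\end{equation}
where the sum runs over those cubes only.

If $Q^*$ contains an atom, let $\delta_Q$ be the largest depth of such an atom. Let $\cQ$ be the family of these cubes that also satisfy $\ell_Q\le c_0\delta_Q$. Here $c_0$ is a small constant depending only on $d$. In particular, $\frac12\le|w|\le2$ and $|b|\le2$ on $Q^*$ for $Q\in\cQ$.

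\begin{proposition}\label{pro:key}
Let $A=84d$ and $0<\eps\le1/(8A)$. Then
\[
S:=\sum_{Q\in\cQ}\big(\delta_Q^A[\nu]_Q\big)^\eps\lesssim m^{1-\eps/2}\|g\|^\eps_{L^2(B_R)} .
\]
\end{proposition}
Note that $S$ is finite. Indeed, $\cQ$ has $O(m)$ cubes of each side, and $[\nu]_Q\le\ell_Q^{3/2}\|\nu\|_{TV}$. We may therefore absorb small multiples of $S$.

For $a\ge1$ and an integer $k\ge1$, let $N(Q,a,k)$ be the largest number of atoms that lie within $a\ell_Q$ of $o_Q$ and have mutual distances at least $2^{-k}\ell_Q$.

\begin{lemma}\label{lem:count}
$\sum_Q(N(Q,a,k)-1)_+\le C_a\,km$, where the sum is over all dyadic cubes.
\end{lemma}
\begin{proof}
Use the farthest point ordering \cite{gonzalez}. Choose $p_1$ arbitrarily and put $r_1=\infty$. Let $p_i$ be an atom farthest from $\{p_1,\dots,p_{i-1}\}$, at distance $r_i$. For each $t>0$, the atoms with $r_i\ge t$ are $t$-separated, and every atom is at distance less than $t$ from one of them.

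Take $t=2^{-k-1}\ell_Q$. The atoms counted by $N(Q,a,k)$ then give as many distinct atoms $p_i$ with $r_i\ge t$, all within $2a\ell_Q$ of $o_Q$. At most one of them has $r_i\ge5a\ell_Q$. Charge $Q$ to each of the others. An atom $p_i$ is charged only if $2^{-k-1}\ell_Q\le r_i<5a\ell_Q$. This allows $O_a(k)$ sides, and $O_a(1)$ cubes of each side.
\end{proof}

The next lemma is a two-term multipole expansion.

\begin{lemma}\label{lem:simple}
There is a family $\cP\subset\cQ$ with $|\cP|\lesssim m$ and $S\le2\sum_{P\in\cP}(\delta_P^A[\nu]_P)^\eps$.
\end{lemma}
\begin{proof}
Let $H$ be a large power of two. For $Q\in\cQ$ write $\ell=\ell_Q$, and let $p_0\in Q^*$ be an atom of depth $\delta_Q$. Call $Q$ \emph{simple} if
\begin{itemize}
\item $H\ell\le c_0\delta_Q$, and
\item every atom within $H\ell$ of $p_0$ is within $\ell/(4H)$ of $p_0$.
\end{itemize}
Let $\cP$ consist of the cubes of $\cQ$ that are not simple. For each atom $p_0$, the first condition fails for $O(\log H)$ cubes. By Lemma~\ref{lem:count}, the second fails for $O_H(m)$ cubes in all.

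Let $Q$ be simple. Let $Q^\pm$ be the dyadic cubes of sides $\ell_\pm=H^{\pm1}\ell$ that contain $p_0$. They belong to $\cQ$, and $\delta_{Q^\pm}\ge\delta_Q$. Put $\varrho_\pm(p)=\varrho(4(p-p_0)/\ell_\pm)$. Take a test function $\varphi$ for $[\nu]_Q$, and let $\varphi_1$ be its first-order Taylor polynomial at $p_0$. At every atom,
\[
\varphi=\varphi_1\varrho_++(\varphi-\varphi_1)\varrho_- .
\]
Indeed, both cutoffs equal $1$ at the atoms near $p_0$, and all three terms vanish at the other atoms. For $k\le2$,
\begin{align*}
|\nabla^k(\varphi_1\varrho_+)|&\lesssim\ell^{1/2}\ell_+^{1-k}=H^{-1/2}\ell_+^{3/2-k},\\
|\nabla^k((\varphi-\varphi_1)\varrho_-)|&\lesssim\ell^{-1/2}\ell_-^{2-k}=H^{-1/2}\ell_-^{3/2-k}.
\end{align*}
Thus $[\nu]_Q\le CH^{-1/2}([\nu]_{Q^+}+[\nu]_{Q^-})$, with $C$ independent of $H$.

A given cube equals $Q^-$ for $O(1)$ simple cubes $Q$. The same holds for $Q^+$, uniformly in $H$. This is because the atoms $p_0$ of two simple cubes of side $\ell$ are either within $\ell/(4H)$ of each other or more than $H\ell$ apart. So the simple cubes contribute at most $CH^{-\eps/2}S$ to $S$. Choose $H$ to make this at most $S/2$.
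\end{proof}

\subsection{Recovering the local norms from the network}
The next lemma works at unit scale. We write $(y,T)\in\RR^{d-1}\times\RR$ for the input. The point $Z=(Z',Z_d)$ stands for the hyperplane $T=Z'\cdot y+Z_d$.

\begin{lemma}\label{lem:test}
Fix $C_0\ge1$ and an integer $K\ge5$. Let $\Phi_0$ be supported in $\{|Z|\le C_0\}$, with $\|\Phi_0\|_{C^2}\le C_0$. Let $L\ge20$, and let $J\subset\RR$ be a union of at most $L/20$ intervals of length $L^{-16}$.

Then there are a smooth $G$, supported in $\{|y|\le4/L,\ |T|\le4C_0+8\}$, and a function $\cE\in C^2(\RR^d)$ such that
\begin{equation}\label{eq:test}
\Phi_0(Z)=\int\partial_T^{d+1}G(y,T)\,|T-Z'\cdot y-Z_d|\,dy\,dT+\cE(Z)
\end{equation}
whenever $Z_d\in J$ or $|Z|\ge C_0+1$. They satisfy
\[
\|G\|_{C^{4d}}\le CL^{84d},\qquad|\nabla^k\cE(Z)|\le CL^{13k-26}(1+|Z|)^{-K}\quad(k\le2),
\]
where $C$ depends only on $d$, $C_0$ and $K$.
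\end{lemma}
It matters below that the exponent $84d$ does not depend on $K$.

\begin{proof}
Call a function \emph{negligible} if each of its Schwartz seminorms is $O(L^{-N})$ for every $N$, uniformly in $\Phi_0$ and $J$. Let $\zeta=(\xi,\omega)$ be dual to $Z=(Z',Z_d)$.

\emph{Step 1: smoothing and modulation.} Let $\Phi_1$ be the convolution of $\Phi_0$ with an even mollifier of radius $L^{-13}$. Then
\begin{equation}\label{eq:moll}
|\nabla^k(\Phi_0-\Phi_1)|\lesssim L^{13k-26},\qquad k\le2 .
\end{equation}
The $L^{-16}$-neighborhood of $J+L^{-15}\ZZ$ has density at most $3/20$. Mollifying its indicator with radius $L^{-16}$ gives a function $e_0$ of period $L^{-15}$. It equals $1$ on $J$ and has mean $\bar e_0\le3/20$. So $e=(e_0-\bar e_0)/(1-\bar e_0)$ equals $1$ on $J$, has mean zero, and satisfies $|e^{(k)}|\lesssim L^{16k}$ for every $k$. Put
\[
\Phi(Z)=\Phi_1(Z)\,e(Z_d).
\]
Then $\Phi=\Phi_1$ at all the points where \eqref{eq:test} is claimed.

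\emph{Step 2: $\hat\Phi$ is concentrated in a narrow cone.} Put
\[
\kappa(\zeta)=\varrho(L^{-14}\xi)\,\big(1-\varrho(L^{-15}\omega)\big).
\]
We claim that $\Phi-\kappa(D)\Phi$ is negligible. We have $\hat\Phi(\zeta)=\sum_{n\ne0}\hat e_n\hat\Phi_1(\zeta-\zeta_n)$, where $\zeta_n=(0,2\pi nL^{15})$. For all $N$ and $\gamma$,
\[
|\hat e_n|\lesssim(1+L^{-16}|\zeta_n|)^{-N-2},\qquad|\partial^\gamma\hat\Phi_1(\zeta)|\lesssim(1+L^{-13}|\zeta|)^{-2N}.
\]
On the support of $1-\kappa$ we have $|\zeta-\zeta_n|\ge L^{14}$ for all $n\neq0$. Hence $|\partial^\gamma\hat\Phi(\zeta)|\lesssim L^{1-N}(1+L^{-16}|\zeta|)^{-N}$ there. Since $N$ is arbitrary, the claim follows.

\emph{Step 3: an inversion formula.} For $\Theta\in C_c^\infty(\RR^d)$ define
\begin{equation}\label{eq:G}
G(y,T)=\varrho(Ly/2)\int(\partial_d^K\Theta)(Z',T-Z'\cdot y)\,dZ' .
\end{equation}
Its Fourier transform in $T$ is $\varrho(Ly/2)(\ii\omega)^K\hat\Theta(\omega y,\omega)$. After two integrations by parts, the integral in \eqref{eq:test} is $2\int\partial_T^{d-1}G(y,Z'\cdot y+Z_d)\,dy$. Fourier inversion and the substitution $\xi=\omega y$ show that it equals $M(D)\Theta(Z)$, where
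\[
M(\zeta)=\varrho\Big(\frac{L\xi}{2\omega}\Big)M_0(\omega),\qquad M_0(\omega)=2(2\pi)^{d-1}(\ii\sgn\omega)^{d-1}(\ii\omega)^K .
\]
On the support of $\kappa$ we have $|\xi|\le2|\omega|/L$, so $M=M_0$ there.

\emph{Step 4: the choice of $\Theta$.} Let $\Theta_0=(\kappa/M_0)(D)\Phi$. This is a real function, and $M(D)\Theta_0=\kappa(D)\Phi$. Let $\Theta=\varrho(\cdot/(C_0+2))\,\Theta_0$. Then $G$ has the stated support.

We have $\|\partial^\gamma(\kappa/M_0)\|_{L^1}\lesssim L^{14(d-1-|\gamma|)}$. So the kernel of $(\kappa/M_0)(D)$ is $O(L^{14d}(L^{14}|Z|)^{-N})$ for every $N$. Each derivative of $\Phi$ is bounded by a power of $L$ and supported in $\{|Z|\le C_0+1\}$. It follows that $\Theta-\Theta_0$ is negligible.

The symbol $M$ is homogeneous of degree $K$ and smooth away from the origin, with $|\partial^\gamma M|\lesssim L^{|\gamma|}|\zeta|^{K-|\gamma|}$. So we may integrate by parts $K$ times. This shows that $M(D)(\Theta-\Theta_0)$ and its first two derivatives are $O(L^{-26}(1+|Z|)^{-K})$. Together with \eqref{eq:moll} and Step 2, this proves \eqref{eq:test} and the bound on
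\[
\cE=(\Phi_0-\Phi_1)+\big(\Phi-\kappa(D)\Phi\big)-M(D)(\Theta-\Theta_0).
\]

Finally, $\partial_d^K\Theta_0$ is obtained from $\Phi$ by a bounded multiplier. By the Sobolev inequality,
\[
\|\partial_d^K\Theta\|_{C^{4d}}\lesssim1+\|\Phi\|_{H^{5d}}\lesssim L^{80d}.
\]
The cutoff in \eqref{eq:G} costs a further factor $L^{4d}$.
\end{proof}

To transplant the lemma, we attach coordinates to each $P\in\cQ$. Write $o_P=(\tilde w,b_P)$ and put $w_P=\tilde w/|\tilde w|$. Decompose the input as
\[
x=b_Pw_P+y+t\,w_P,\qquad y\perp w_P .
\]
Given a function $G_P$, define
\begin{equation}\label{eq:Psi}
\Psi_P(x)=\ell_P^{-1/2}(\partial_T^{d+1}G_P)(y,t/\ell_P).
\end{equation}

\begin{lemma}\label{lem:bessel}
Suppose the functions $G_P$ are supported in a fixed bounded set and $\|G_P\|_{C^{4d}}\le1$. Then $\sum_P|\int F\Psi_P|^2\lesssim\|F\|^2_{L^2}$ for all $F\in L^2(\RR^d)$.
\end{lemma}
This almost orthogonality estimate is proved in Appendix~\ref{app:bessel}.

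\begin{proof}[Proof of Proposition~\ref{pro:key}]
Fix $K$ with $(K-4)\eps>d+1$. Below, $C_0$ and $C_1$ depend only on $d$, and $L_0$ is a large constant that is chosen last. For $P\in\cP$, let $L_P=2^r$ be the smallest power of two such that
\[
L_P\ge L_0/\delta_P\qquad\text{and}\qquad N(P,C_1,16r)\le L_P^{1/2}.
\]
It exists because there are finitely many atoms.

If $\delta_PL_P\ge2L_0$, minimality gives $N(P,C_1,16(r-1))>2^{(r-1)/2}$. By Lemma~\ref{lem:count}, at most $O(r2^{-r/2}m)$ such cubes have $L_P=2^r$. Since $|\cP|\lesssim m$ and $\delta_P\le1$, we obtain
\begin{equation}\label{eq:packing}
\sum_{P\in\cP}(\delta_PL_P)^{1/4}\le C(L_0)\,m .
\end{equation}

\emph{Step 1: a chart.} Fix $P\in\cP$, and write $\ell=\ell_P$ and $L=L_P$. For $p=(w,b)$, let $s=w\cdot w_P$ and $w^\perp=w-sw_P$. When $s\ne0$, put
\[
z(p)=(z',z_d)=(-w^\perp/s,\ b/s-b_P),\qquad\text{so that}\qquad|w\cdot x-b|=|s|\,|t-z'\cdot y-z_d| .
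\]
On $\{|w|=1,\ s>0\}$, the inverse map is $p(z)=(w_P-z',\,b_P+z_d)/\sqrt{1+|z'|^2}$.

Choose a test function $\varphi$ with $|\int\varphi\,d\nu|\ge[\nu]_P/2$, and define
\[
\Phi_0(Z)=\ell^{-3/2}\sqrt{1+\ell^2|Z'|^2}\;\varphi(p(\ell Z)).
\]
Then $\Phi_0$ satisfies the hypotheses of Lemma~\ref{lem:test} for some $C_0$. For $|w|=1$ and $s\neq0$,
\[
\varphi(p)+\varphi(-p)=|s|\,\ell^{3/2}\Phi_0(z(p)/\ell).
\]

An atom with $|z(p)|\le(C_0+1)\ell$ lies, up to sign, within $C_1\ell$ of $o_P$; this defines $C_1$. A maximal separated set is a net. So by the choice of $L$, the numbers $z_d(p)/\ell$ for these atoms are covered by $O(L^{1/2})$ intervals of length $L^{-16}$. For large $L_0$, there are at most $L/20$ such intervals. Let $J$ be their union.

\emph{Step 2: testing the network.} Lemma~\ref{lem:test} gives $G_P$ and $\cE$. Define $\Psi_P$ by \eqref{eq:Psi}. Put $W(p)=|s|\,\ell^{3/2}\cE(z(p)/\ell)$ for $s\ne0$, and $W(p)=0$ for $s=0$. At every atom,
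\begin{equation}\label{eq:atom}
\varphi(p)+\varphi(-p)=\int\Psi_P(x)\,|w\cdot x-b|\,dx+W(p).
\end{equation}
For $s\ne0$ this is \eqref{eq:test}, rescaled. For $s=0$ all terms vanish, because $\int\Psi_P\,dt=0$.

If $c_0$ is small and $L_0$ is large, $\Psi_P$ is supported in the ball of radius $R-\delta_P/2$. It also annihilates affine functions. So \eqref{eq:atom} shows that $W$ vanishes at all atoms of depth less than $\delta_P/2$. Integrating \eqref{eq:atom} against $\nu$ and using \eqref{eq:nu} gives
\begin{equation}\label{eq:observe}
[\nu]_P\le L_P^A\,u_P+\Big|\int W\,d\nu\Big|,\qquad u_P:=L_P^{-A}\Big|\int_{B_R}g\,\Psi_P\Big| .
\end{equation}
Lemma~\ref{lem:bessel}, applied to multiples of $L_P^{-A}G_P$, gives
\begin{equation}\label{eq:u}
\sum_{P\in\cP}u_P^2\lesssim\|g\|^2_{L^2(B_R)} .
\end{equation}

\emph{Step 3: the error term.} On $\{\frac12\le|w|\le2,\ |b|\le2\}$ we have $|s|^{-1}\lesssim1+|z|$. Therefore $|\nabla^kz|\lesssim(1+|z|)^{k+1}$. Put $\ell'=L^{-16}\ell$. For $k\le2$,
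\[
|\nabla^kW|\lesssim\ell^{3/2-k}L^{13k-26}(1+|z|/\ell)^{4-K}\le L^{-2}(\ell')^{3/2-k}(1+|z|/\ell)^{4-K}.
\]
These bounds tend to zero as $s\to0$, so $W$ is $C^2$ across $s=0$.

Let $Q\in\cQ$ have side $\ell'$, and put $D(P,Q)=1+\min_\pm|o_Q\pm o_P|/\ell$. On $Q^*$ we have $D(P,Q)\lesssim1+|z|/\ell$. Now apply \eqref{eq:partition} with side $\ell'$. Only cubes with $\delta_Q\ge\delta_P/2$ occur, and these belong to $\cQ$. Hence
\begin{equation}\label{eq:error}
\delta_P^A\Big|\int W\,d\nu\Big|\le CL_P^{-2}\sum_{Q\in\cQ,\ \ell_Q=L_P^{-16}\ell_P}D(P,Q)^{4-K}\,\delta_Q^A[\nu]_Q ,
\end{equation}
with $C$ independent of $L_0$.

\emph{Step 4: summation.} Raise \eqref{eq:error} to the power $\eps$, use $(\sum a_i)^\eps\le\sum a_i^\eps$, and sum over $P$. For fixed $Q$ and a fixed value $L_P=2^r$, the side of $P$ is determined. Then $\sum_PD(P,Q)^{(4-K)\eps}\lesssim1$ by the choice of $K$. Since $2^r\ge L_0$, the total is at most $CL_0^{-2\eps}S$. Choose $L_0$ to make this at most $S/4$. Lemma~\ref{lem:simple} and \eqref{eq:observe} then give
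\[
S\le2\sum_{P\in\cP}(\delta_PL_P)^{A\eps}u_P^\eps+S/2 .
\]
By H\"older's inequality,
\[
S\le4\Big(\sum_{P\in\cP}u_P^2\Big)^{\eps/2}\Big(\sum_{P\in\cP}(\delta_PL_P)^{2A\eps/(2-\eps)}\Big)^{1-\eps/2}.
\]
We have $\delta_PL_P\ge1$ and $2A\eps/(2-\eps)\le1/4$. So \eqref{eq:packing} and \eqref{eq:u} finish the proof.
\end{proof}

\subsection{Proof of the Bernstein inequality}
A ridgelet responds only to nearby neurons. The following form of this fact is proved in Appendix~\ref{app:decay}.

\begin{lemma}\label{lem:decay}
Let $\chi\in C_c^\infty(\RR^d)$ and $W_I(p)=\int\chi\psi_I\,|w\cdot x-b|\,dx$, where the offset $l$ may be any real number. For $\frac12\le|w|\le2$, $|b|\le2$, $k\le2$ and every $N$,
\[
|\nabla^kW_I(p)|\le C_N\,2^{-j(3/2-k)}\big(1+\dist((v,l),\RR p)\big)^{-N}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:bernstein}]
The case $\tau=2$ is contained in Lemma~\ref{lem:frame}. By H\"older's inequality between $\ell^\eps$ and $\ell^2$, it is enough to treat $\tau=\eps\le1/(8A)$.

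By a finite partition of unity, we may assume that $\chi$ is supported in a ball of radius $R/2\le1/2$ whose double lies in $\Omega$. Move the origin to its center. This translates the set of offsets $l$ attached to each $v$, which affects none of the estimates below. By Proposition~\ref{pro:key}, it suffices to prove
\begin{equation}\label{eq:goal}
\sum_I|c_I(\chi g)|^\eps\lesssim S+\|g\|_{L^2(B_R)}^\eps .
\end{equation}

Let $\theta(b)$ be a smooth cutoff that equals $1$ for $|b|\le R/2$ and $0$ for $|b|\ge3R/4$. Put $g_1=\int\theta(b)|w\cdot x-b|\,d\nu$. Then $g_2=g-g_1$ is affine on $B_{R/2}$. Fix a dyadic side $\ell_0\le c_0R/4$. If $\ell_Q\le\ell_0$ and $Q^*$ contains an atom with $\theta\ne0$, then $Q\in\cQ$ and $\delta_Q\ge R/4$.

By \eqref{eq:partition} and Lemma~\ref{lem:decay}, an index of level $j$ satisfies
\[
|c_I(\chi g_1)|\lesssim\sum_{\ell_Q=2^{-j}\ell_0,\ \delta_Q\ge R/4}(1+\Delta_{I,Q})^{-N}[\nu]_Q,\qquad\Delta_{I,Q}=\inf_{p\in Q^*}\dist((v,l),\RR p).
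\]
For fixed $Q$ and $t\ge1$, we claim that $O(t^d)$ indices of level $j$ have $\Delta_{I,Q}\le t$. Let $c$ be a small constant. If $t\ge c2^j$, there are $O(t^{d-1})$ vectors $v$ of level $j$, and $|l|\lesssim t$. If $t<c2^j$, then $(v,l)=a\,o_Q+O(t)$ with $|a|\asymp2^j$. The condition $v_i=2^j$ forces $|(o_Q)_i|\gtrsim1$, and it determines $a$ up to $O(t)$. The claim follows in both cases. Taking $N\eps>d$ gives $\sum_I|c_I(\chi g_1)|^\eps\lesssim S$.

The coefficients of the affine function $g_2$ are its integrals against $d+1$ fixed functions in $C_c^\infty(B_{R/2})$. By \eqref{eq:partition} with side $\ell_0$, they are $O(\|g\|_{L^2(B_R)}+S^{1/\eps})$. For a fixed $h\in C_c^\infty$ and every $N$,
\[
c_I(h)=\frac{2^{j/2}}{2\pi}\int\hat\psi(\omega)e^{-\ii\omega l}\,\hat h(-\omega v)\,d\omega=O\big(2^{-jN}(1+|l|)^{-N}\big).
\]
Applying this to $\chi,\chi x_1,\dots,\chi x_d$ bounds the contribution of $g_2$ and proves \eqref{eq:goal}.
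\end{proof}

\subsection{Proof of the characterization}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\beta\in(\alpha,2)$. Multiply the estimate of Proposition~\ref{pro:jackson} by $2^{k\alpha}$. The sum becomes a convolution with $2^{-(\beta-\alpha)k}$. By \eqref{eq:tails}, this gives the first estimate in \eqref{eq:main}.

For the second, recall that $s_N\le N^{1/2-1/\tau}\|c\|_{\ell^\tau}$. So Theorem~\ref{thm:bernstein}, with $1/\tau-1/2=2\beta$, gives
\begin{equation}\label{eq:stechkin}
s_N(\chi g)\lesssim(m/N)^{2\beta}\|g\|_{L^2(\Omega)},\qquad g\in\Sigma_m .
\end{equation}
Write $E^{(i)}=E_{2^i}(f;\Omega)$ and $E^{(-1)}=\|f\|_{L^2(\Omega)}$. Put $g_{-1}=0$, and choose $g_i\in\Sigma_{2^i}$ with error at most $E^{(i)}+\eta$. Decompose
\[
\chi f=\chi(f-g_k)+\sum_{i=0}^k\chi(g_i-g_{i-1}).
\]
Keep no coefficient of the first term. Keep the $\lceil2^{(k+i)/2}\rceil$ largest coefficients of the $i$-th term of the sum. This makes $O(2^k)$ coefficients in all. Apply Lemma~\ref{lem:frame} and \eqref{eq:stechkin}, and let $\eta\to0$. We get
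\[
s_{C2^k}(\chi f)\lesssim\sum_{i=-1}^k2^{-\beta(k-i)}E^{(i)} .
\]
The same convolution argument now gives the second estimate.

Part (a) follows by taking $\chi=1$ on the support of $f$. For one direction of (b), take $\chi=1$ on $\Omega'$. For the other, apply \eqref{eq:main} on an $\Omega'$ that contains the support of $\chi$.
\end{proof}

\section{Conclusion}
In the interior of the domain, the approximation spaces of two-layer ReLU networks coincide with the ridgelet spaces, for all rates below saturation. The same spaces describe where an ideal adaptive kernel method has a risk bound of a given order. The Barron space is a proper part of the space for the Monte Carlo rate.

Three limitations should be kept in mind. First, our constants depend on the dimension, and we have not tracked this dependence. The Barron norm keeps the advantage of giving estimates with dimension-free constants. Second, we do not characterize the behavior at the boundary of $\Omega$, where the geometry of the domain is known to matter \cite{dnps,yangshi}. Third, the estimator in Corollary~\ref{cor:apriori} penalizes the width, and we do not claim that the path norm penalty attains the same orders on these larger spaces.

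\appendix

\section{Proof of Lemma~\ref{lem:frame}}\label{app:frame}
Fix $i$ and $\phi\in C_c^\infty(\RR^{d-1})$. List the $i$-th coordinate last, so that $v=(k,2^j)$ and $x-x'=(y,t)$. Consider the kernel
\[
K_j=\sum_{k\in\ZZ^{d-1}}\phi(2^{-j}k)\sum_l2^j\psi(v\cdot x-l)\psi(v\cdot x'-l).
\]
As a function of $l$, the summand has spectrum in $[-2,2]$. So its sum equals its integral, and
\[
K_j=\frac1{2\pi}\int\hat\psi(2^{-j}\omega)^2e^{\ii\omega t}\sum_k\phi(2^{-j}k)e^{\ii2^{-j}\omega k\cdot y}\,d\omega .
\]
By Poisson summation, the inner sum is $2^{j(d-1)}\sum_{k'}\hat\phi(2\pi2^jk'-\omega y)$. Here $|\omega|\le2^j$. So for $\|y\|_\infty\le3$, the terms with $k'\ne0$ contribute $O(2^{-jN})$ to $K_j$ and to each of its derivatives, for every $N$. The term $k'=0$ is the kernel of the Fourier multiplier
\[
(\xi,\omega)\mapsto(2\pi)^{d-1}|2^{-j}\omega|^{1-d}\hat\psi(2^{-j}\omega)^2\,\phi(\xi/\omega).
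\]
Now sum over $j\ge0$ and use \eqref{eq:calderon}. Up to a smooth kernel, we get the multiplier $\phi(\xi/\omega)\Pi(\omega)$, where $0\le\Pi\le1$ and $\Pi(\omega)=1$ for $|\omega|\ge1$.

Taking $\phi\ge0$ with $\phi=1$ on $[-2,2]^{d-1}$ proves the first claim.

For the second, let $\phi_1,\dots,\phi_d$ be a smooth partition of unity on $\RR^d\setminus\{0\}$. Take each $\phi_i$ even, homogeneous of degree zero, and supported in $\{\|\zeta\|_\infty\le2|\zeta_i|\}$. Put $\phi_I=\phi_i(v)$. Summing over $i$ gives the multiplier $\sum_i\phi_i(\zeta)\Pi(\zeta_i)$, which equals $1$ for $\|\zeta\|_\infty\ge2$. So it differs from the identity by an operator with a smooth kernel. \qed

\section{Proof of Lemma~\ref{lem:bessel}}\label{app:bessel}
Group the cubes according to their projection to the first $d$ coordinates. The cubes in a group share a side $\ell\le1$ and a direction $w=w_P$. Write $\omega=w\cdot\zeta$ and $\zeta^\perp=\zeta-\omega w$, and put
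\[
M_{\ell,w}(\zeta)=(\ii\ell\omega)^{d+1}\big(1+|\zeta^\perp|^2+\ell^2\omega^2\big)^{-2d}.
\]
Then $\Psi_P=M_{\ell,w}(D)\tilde\Psi_P$, where $\tilde\Psi_P(x)=\ell^{-1/2}((1-\Delta)^{2d}G_P)(y,t/\ell)$. These functions have bounded $L^2$ norms. They are supported in the slabs $|w\cdot x-b_P|\lesssim\ell$, which have bounded overlap within a group. So the group contributes $O(\int|M_{\ell,w}\hat F|^2)$, and it suffices to bound $\sum|M_{\ell,w}(\zeta)|^2$ over the groups.

Let $a=\ell|\zeta|$. Since $|\zeta^\perp|^2+\ell^2\omega^2\ge a^2$,
\[
|M_{\ell,w}(\zeta)|^2\le a^{2d+2}(1+a^2)^{-3d}(1+|\zeta^\perp|^2)^{-d}.
\]
For a fixed side, each ball of radius $\ell$ contains the directions of $O(1)$ groups. Hence $\sum_w(1+|\zeta^\perp|^2)^{-d}\lesssim1+a^{1-d}$. The resulting bound is $O(\min\{a,a^{-1}\})$, whose sum over dyadic $\ell$ is bounded. \qed

\section{Proof of Lemma~\ref{lem:decay}}\label{app:decay}
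By homogeneity we may take $|w|=1$. Let $h(t)=|t|$. A derivative of $W_I$ of order $k$ has the form $\int\chi_1\psi_I\,h^{(k)}(w\cdot x-b)\,dx$, where $\chi_1$ is $\chi$ times a monomial. Write $x=bw+y+tw$ with $y\perp w$, and let $v^\perp=v-(v\cdot w)w$. The derivative equals
\[
\frac{2^{j/2}}{2\pi}\int\hat\psi(\omega)\,e^{\ii\omega(b\,v\cdot w-l)}\,\Gamma(\omega)\,d\omega,
\]
where
\[
\Gamma(\omega)=\int\chi_1(bw+y+tw)\,h^{(k)}(t)\,e^{\ii\omega(v^\perp\cdot y+(v\cdot w)t)}\,dy\,dt .
\]
Integrate by parts $2-k$ times in $t$ and $N+2$ times in $y$. For $\frac14\le|\omega|\le1$ this gives
\[
|\Gamma(\omega)|\lesssim(1+|v\cdot w|)^{k-2}(1+|v^\perp|)^{-N-2}\le2^{j(k-2)}(1+|v^\perp|)^{-N}.
\]
On the exponential, $\omega\partial_\omega$ acts as $y\cdot\nabla_y+t\partial_t$. Since $h^{(k)}$ is homogeneous, integrating by parts only changes the smooth factor. So every derivative of $\Gamma$ obeys the same bound. Integration by parts in $\omega$ therefore gains a factor $(1+|b\,v\cdot w-l|)^{-N}$. To conclude, note that $(v,l)-(v\cdot w)p=(v^\perp,\,l-b\,v\cdot w)$. \qed

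\section{Proof of Theorem~\ref{thm:radon}}\label{app:radon}
Both conditions are invariant under dilating $f$ and $\Omega$ together. By Theorem~\ref{thm:main}(a), the first does not depend on the choice of $\Omega$. So we may assume that $\Omega=B_1$ and that $f$ is supported in $B_{1/2}$.

The norm of $\cA^\alpha_\tau(B_1)$ is rotation invariant. So, uniformly in the rotation $O$ and the shift $\vartheta$,
\[
\|f\|^\tau_{\cA^\alpha_\tau(B_1)}\asymp\|f\|^\tau_{L^2}+\sum_I|c_I(f\circ O)|^\tau .
\]
Average over $O$ and $\vartheta$. Let $P_a$ denote convolution with $a\psi(a\,\cdot)$, and put
\[
\Lambda(a)=\int_{|w|=1}\|P_a\cR f(w,\cdot)\|^\tau_{L^\tau(\RR)}\,dw .
\]
The average of $\sum_l|c_I|^\tau$ is a constant times $2^{j\tau/2}|v|^{1-\tau}\Lambda(|v|)$. The number of pairs $(i,v)$ of level $j$ is comparable to $2^{j(d-1)}$, and $s\tau=d-\tau/2$. Therefore
\begin{equation}\label{eq:average}
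\|f\|^\tau_{\cA^\alpha_\tau(B_1)}\asymp\|f\|^\tau_{L^2}+\sum_{j\ge0}2^{js\tau}\,\EE\,\Lambda(|v^{(j)}|),
\end{equation}
where $v^{(j)}$ comes from a uniformly chosen pair of level $j$.

We use the fact that Besov norms do not depend on the dyadic decomposition \cite[\S1.5.2, \S2.3.2]{triebel}. Uniformly over sequences $a_j\asymp2^j$,
\[
\sum_j2^{js\tau}\|P_{a_j}u\|^\tau_{L^\tau}\lesssim\|u\|^\tau_{B^s_{\tau,\tau}} .
\]
If also $\sum_j\hat\psi(\omega/a_j)^2\gtrsim1$ for $|\omega|\ge1$, the reverse inequality holds after adding a low-frequency term. For $u=\cR f(w,\cdot)$, that term is $O(\|f\|_{L^1}^\tau)$.

The first inequality bounds the sum in \eqref{eq:average} by the integral in the theorem. For the converse, fix a small $\eta>0$. By \eqref{eq:calderon} and continuity, the extra condition holds whenever $2^j\le a_j\le(1+\eta)2^j$ for all $j$. At each level, a fixed fraction of the vectors $v$ have length in this range. Restricting the expectations to them gives the opposite bound. \qed

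\section{Proofs of Theorem~\ref{thm:kernel} and Corollary~\ref{cor:apriori}}\label{app:kernel}
In this appendix, norms and $E_m$ refer to $L^2(\mu)$, and $E_0(f)=\|f\|$. We first show that
\begin{equation}\label{eq:dpp}
\cK_n(f)=\inf_{m\ge0}\{E_m(f)^2+m/n\}.
\end{equation}
For ``$\le$'', let $\pi$ be uniform on the neurons of a given network, and let $\lambda\to0$. For $m=0$, let $\lambda\to\infty$.

For ``$\ge$'' we use determinantal sampling, as in \cite{dkm}. The approximation term in $\cK_n$ equals $\lambda\langle f,(T_\pi+\lambda)^{-1}f\rangle$. Both terms are continuous in $T_\pi$ for the trace norm, so we may assume that $\pi=\sum_k\pi_k\delta_{p_k}$ has finite support. Put $h_k=(\pi_k/\lambda)^{1/2}\sigma_{p_k}$. Let $G$ be their Gram matrix, and let $r_k=\langle f,h_k\rangle$.

Draw a set $Y$ of indices with probability $\det G_Y/\det(\mathrm{Id}+G)$. Differentiating $\det(\mathrm{Id}+tG)=\sum_Yt^{|Y|}\det G_Y$ at $t=1$ gives $\EE|Y|=\tr[G(\mathrm{Id}+G)^{-1}]$. This is the trace in $\cK_n$. Let $D_Y$ be the distance from $f$ to the span of $\{h_k:k\in Y\}$. Then $D_Y^2\det G_Y$ is the Gram determinant of these functions together with $f$. Hence
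\[
\EE D_Y^2=\frac{1}{\det(\mathrm{Id}+G)}\det\begin{pmatrix}\mathrm{Id}+G&r\\ r^T&\|f\|^2\end{pmatrix}
=\min_a\Big\{\Big\|f-\sum_ka_kh_k\Big\|^2+|a|^2\Big\}.
\]
This is the approximation term in $\cK_n$. Since $D_Y\ge E_{|Y|}(f)$, \eqref{eq:dpp} follows.

If $E_m(f)=O(m^{-\alpha})$, choose $m\asymp n^{1/(2\alpha+1)}$ in \eqref{eq:dpp}. Conversely, suppose $\cK_n(f)=O(n^{-2\alpha/(2\alpha+1)})$. Then for each $n$, some $m=O(n^{1/(2\alpha+1)})$ has $E_m(f)=O(n^{-\alpha/(2\alpha+1)})$. By monotonicity, $E_m(f)=O(m^{-\alpha})$. Theorem~\ref{thm:main}(a) now gives Theorem~\ref{thm:kernel}.

For fixed $d$, the class $\Sigma_m$ has pseudo-dimension $O(m\ln(2m))$ \cite{bhlm}. So for $m\le n$, the truncated class has empirical $L^1$ entropy $O(m\ln^2n)$ at radius $1/n$. The oracle inequality for complexity-regularized least squares \cite[Chapter 12]{gkkw}, which goes back to \cite{barron94} for networks, then gives
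\[
\EE\|\hat f_n-f^*\|^2\lesssim\min_{1\le m\le n}\Big\{E_m(f^*)^2+\frac{m\ln^2n}{n}\Big\}.
\]
By Theorem~\ref{thm:main}, $E_m(f^*)\lesssim Vm^{-\alpha}$ with $V=1+\|f^*\|_{\cV^\alpha_\infty}$. Take $m=\lceil(V^2n/\ln^2n)^{1/(2\alpha+1)}\rceil$. If this exceeds $n$, the claimed bound is trivial, because the risk is at most $1$. This proves Corollary~\ref{cor:apriori}. \qed

\end{document}
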